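\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}
\title{Surrogates Trained on a Level-Set Prior Extrapolate to Unseen Shapes: Worst-Case Guarantees for Three Imaging Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural surrogate for Markov chain Monte Carlo (MCMC) is trained on draws from a prior, but it is evaluated wherever the data lead the chain. We prove that, for Mat\'ern level-set priors, accuracy on average forces accuracy on individual shapes. If a surrogate has mean error $\varepsilon$ under the prior, then its error is at most $C\varepsilon^\alpha$ uniformly over inclusions with uniformly porous boundary, which may have corners, cusps and several components. This holds in electrical impedance, diffuse optical and quantitative photoacoustic tomography, at every finite contrast. It covers $\tanh$ networks of bounded depth and weights, and gated networks of any depth, with constants independent of the width and the mesh.

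It follows that polynomially many prior samples train a network whose posterior is close to the true one in Hellinger distance, simultaneously for all bounded data and all priors on such shapes. The sample size is also polynomial in the inverse noise level. The extrapolation inequality fails for a single ReLU neuron.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In Bayesian imaging, each step of an MCMC method requires the solution of a partial differential equation (PDE). Majee, Abhishek, Strauss and Khan \cite{MCMCNet} replace the solver by a network trained offline. They test this method, MCMC-Net, on electrical impedance tomography (EIT), diffuse optical tomography (DOT) and quantitative photoacoustic tomography (QPAT). They prove that networks can approximate the forward map in mean square under the prior, and that the posterior then converges. Training and generalization bounds are left for future work. They also report something that this theory does not address: a network trained on discs and Gaussian fields reconstructs a rectangle and a crescent.

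This observation bears on the reliability of the whole method. The object being imaged is not a draw from the prior, and informative data move the posterior to shapes that the training set does not contain. We determine conditions under which accuracy on the prior carries over to such shapes.

\subsection{Background}

The usual Hellinger bounds for surrogate posteriors \cite{ST,MCMCNet} involve the reciprocal of the evidence. At noise level $\varsigma$, the evidence can be as small as $\exp(-C\varsigma^{-2})$. This loss disappears after averaging over data generated from the prior \cite{CZ}, but such an average says nothing about a given phantom.

General out-of-distribution bounds for neural operators, such as \cite{Benitez}, add a distance between the training and test distributions, so they do not tend to zero with the training error. True extrapolation is known for analytic functions of one variable \cite{DT}, linear operators \cite{dHKNS} and polynomials of low degree \cite{KZZ}. The closest work is that of Adcock, Brugiapaglia and Wang \cite{ABW}. They obtain algebraic worst-case rates for operators that are holomorphic in a sequence of parameters of summable influence, using networks that emulate polynomials. Parametric holomorphy also underlies the recent expression rates for Gaussian inputs \cite{MMSZ} and for deformations of a reference shape \cite{HS}. Finite smoothness alone does not give algebraic sample complexity \cite{KLM}.

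Level-set priors \cite{ILS,DS} lie outside these theories. Thresholding is not holomorphic, or even continuous, in the underlying field, and the topology of the inclusion varies. The EIT map is holomorphic in the conductivity as an element of $L^\infty$, but distinct indicator functions are at distance one in that space. For discontinuous coefficients, continuity and universal approximation results are available \cite{BKRST,MCMCNet}. We know of no earlier extrapolation bound for level-set priors.

\subsection{Contribution}

\begin{itemize}
\item Let $\Gc$ be any of the three forward maps, $\Gc_\theta$ an analytic or gated network, and $\chi_w$ a draw from the level-set prior. Theorem \ref{th:main} states that
\[
\sup_{A\in\Sc}|\Gc(\one_A)-\Gc_\theta(\one_A)|\le C\big(\Eb|\Gc(\chi_w)-\Gc_\theta(\chi_w)|\big)^{\alpha},
\]
where $\Sc$ is a class of inclusions with uniformly porous boundary. The inequality holds however the network was obtained. Validation on prior samples therefore certifies worst-case accuracy.

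\item Least-squares training of a gated network on $N$ prior samples gives a worst-case error that decays like a power of $N$ (Theorem \ref{th:train}). The exponent does not depend on the number of measurements.

\item The same network then serves every data set and every prior on $\Sc$, with a polynomial dependence on the noise level (Theorem \ref{th:post}).

\item The inequality fails for ReLU networks, for maps that are only holomorphic on $L^\infty$, and for unrestricted inclusions (\ref{app}).
\end{itemize}

The main new step is a random path from the prior to a prescribed shape. A percolation process with parameter $t$, on a tree that accumulates at $\partial A$, decides which multiscale coefficients of the field are overwritten. For small $t$ the resulting law is controlled by the prior, and at $t=1$ it is concentrated at $A$. The mean error along the path is analytic in $t$, although thresholding is not.

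Several tools are borrowed. Analyticity in a Bernoulli parameter was proved for homogenized coefficients by Duerinckx and Gloria \cite{DG}, and continuation in a noise parameter is used in population recovery \cite{PSW}. Our interpolation by a positive measure is related to the method of \cite{BKSVZ}, and our Schur test to the almost diagonal estimates of \cite{FJ}. Gated networks unroll the Eyre--Milton iteration \cite{EM}, in the manner of learned Born series \cite{SACT}.

\subsection{Organization}

Section \ref{sec:bayes} introduces the prior, the test shapes and the posteriors. Section \ref{sec:three} puts the three forward maps in a common form. Section \ref{sec:extra} proves the extrapolation theorem, and section \ref{sec:train} applies it to training and inference. Section \ref{sec:concl} discusses limitations.

\section{Bayesian Inversion with Geometric Priors}\label{sec:bayes}

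\subsection{The level-set prior and the test shapes}

Let $\Omega\subset\Rb^d$, $d\ge2$, be a bounded Lipschitz domain. Inclusions lie in a region $D$ with $\overline D\subset\Omega$. We take $D$ to be the interior of a finite union of dyadic cubes, and we rescale so that $\operatorname{diam}D\le1$. Let $X$ be the set of measurable functions $\chi:D\to\{0,1\}$, extended by zero and given the $L^2$ metric. The positive constants $C$ and $c$ may change from line to line.

Let $w$ be a continuous, centered, stationary Gaussian field on $\Rb^d$ with spectral density comparable to $(1+|\xi|^2)^{-s}$, where $s=\nu+d/2$ and $\nu>0$. Every Mat\'ern field is of this kind. Write $\mu_0$ for its law on $C(\Rb^d)$. For a fixed threshold $c_0\in\Rb$, the level-set prior is the law of
\[
\chi_w=\one_{\{w>c_0\}\cap D}.
\]
The Cameron--Martin space of $\mu_0$ is $H^s=H^s(\Rb^d)$, with an equivalent norm. We use the following standard facts \cite{Bog}.
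\begin{itemize}
\item[(G1)] For a continuous linear functional $\ell$, the variance of $\ell(w)$ is comparable to $\sup\{\ell(f)^2:\|f\|_{H^s}\le1\}$.
\item[(G2)] For $f\in H^s$ and Borel $E$, the Cameron--Martin formula and the Cauchy--Schwarz inequality give $\Pb(w+f\in E)\le\mu_0(E)^{1/2}\exp(C\|f\|_{H^s}^2)$.
\item[(G3)] If $Z$ is an almost surely finite measurable seminorm with $Z(f)\le C\|f\|_{H^s}$, then $\Pb(Z(w)>\Eb Z(w)+x)\le e^{-cx^2}$ for $x>0$.
\end{itemize}
In particular, the H\"older seminorm $[w]$ on $\overline D$ with exponent $\vartheta=\min(\nu,1)/2$ has Gaussian tails.

Fix $0<a\le1$ and $M_0\ge1$. The class $\Sc=\Sc(a,M_0)$ of \emph{test shapes} consists of the Borel sets $A\subset D$ such that
\begin{equation}\label{eq:S}
|\{x\in B(z,r):\dist(x,\partial A)<r'\}|\le M_0(r'/r)^a r^d\qquad(z\in\Rb^d,\ 0<r'\le r).
\end{equation}
This is a quantitative form of porosity of $\partial A$. It holds with $a=1$ when $\partial A$ is covered by finitely many Lipschitz graphs. Examples are polygons, crescents, and star-shaped inclusions \cite{AKRT} with Lipschitz radial functions. We identify $A$ with $\one_A\in X$.

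Given $A\subset D$, put $\delta(x)=\dist(x,\partial A\cup\partial D)$, so that $\delta\le1$ on $D$. For $A\in\Sc$, condition \eqref{eq:S} and the same estimate for $\partial D$ show that $\delta>0$ almost everywhere and that
\begin{equation}\label{eq:aik}
\int_{B(z,r)}\delta(x)^{-a'}\,dx\le Cr^{d-a'}\qquad(z\in\Rb^d,\ r>0,\ 0\le a'\le3a/4).
\end{equation}

\subsection{Surrogate posteriors}

The data $y\in\Rb^p$ equal $\Gc(\chi)$ plus Gaussian noise of covariance $\varsigma^2I$. For a prior $\pi$ on $X$, the posterior is
\[
d\pi^y\propto e^{-\Phi}\,d\pi,\qquad\Phi(\chi)=|y-\Gc(\chi)|^2/(2\varsigma^2).
\]
Replacing $\Gc$ by a surrogate $\Gc_\theta$ defines $\Phi_\theta$ and $\pi^y_\theta$. The prior $\pi$ used for inference may differ from the level-set prior used for training. We compare posteriors in the Hellinger distance,
\[
|\pi^y-\pi^y_\theta|_{\rm Hell}^2=\frac12\int\Big(1-\sqrt{d\pi^y_\theta/d\pi^y}\Big)^2d\pi^y .
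\]

\section{The three imaging problems}\label{sec:three}

In each problem, the unknown coefficient is a positive constant times $1+(\beta-1)\chi$. The contrast $\beta\in(0,\infty)$ is fixed but arbitrary.

\subsection{Electrical Impedance Tomography}

Let $\sigma=\bar\sigma(1+(\beta-1)\chi)$. In the complete electrode model, $H$ is the space of pairs $(u,U)$, where $u\in H^1(\Omega)$ and the electrode voltages $U_l$ sum to zero. For electrodes $e_l$ with contact impedances $z_l>0$, the form
\[
\mathfrak a_\chi\big((u,U),(u',U')\big)=\int_\Omega\sigma\nabla u\cdot\nabla u'+\sum_l\frac1{z_l}\int_{e_l}(u-U_l)(u'-U'_l)
\]
is coercive on $H$ \cite{SCI}. A current pattern $(I_l)$ determines the state through $\mathfrak a_\chi((u,U),(u',U'))=\sum_lI_lU_l'$. The vector $\Gc(\chi)$ lists the voltages for finitely many patterns. We set $T(u,U)=\sqrt{\bar\sigma}\,\nabla u$.

\subsection{Diffuse Optical Tomography}

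Let $\mu=\bar\mu(1+(\beta-1)\chi)$, and let $\rho$ be a measurable diffusion coefficient between two positive constants. Here $H=H^1(\Omega)$ and
\[
\mathfrak a_\chi(u,u')=\int_\Omega(\rho\nabla u\cdot\nabla u'+\mu uu')+\frac12\int_{\partial\Omega}uu'.
\]
A source $f\in H^*$ determines $u$ through $\mathfrak a_\chi(u,\cdot)=f$. The vector $\Gc(\chi)$ lists finitely many bounded linear functionals of $u$ for finitely many sources. We set $Tu=\sqrt{\bar\mu}\,u$.

\subsection{Quantitative Photoacoustic Tomography}

Let $\gamma=\bar\gamma(1+(\beta-1)\chi)$, $H=H^1_0(\Omega)$ and $\mathfrak a_\chi(u,u')=\int_\Omega(\rho\nabla u\cdot\nabla u'+\gamma uu')$. The state $u\in H^1(\Omega)$ has prescribed boundary values and satisfies $\mathfrak a_\chi(u,\cdot)=0$ on $H$. The vector $\Gc(\chi)$ lists finitely many coefficients of $\gamma u$ in an orthonormal basis of $L^2(\Omega)$. We set $Tu=\sqrt{\bar\gamma}\,u$.

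\subsection{A common form}

Let $0<\kappa<1$ and $M\ge1$. Call a linear operator $K$ on $L^2(D;\Rb^{n_c})$ \emph{admissible} if
\begin{equation}\label{eq:K}
\|K\|\le\kappa\qquad\text{and}\qquad|\langle Kf,f'\rangle|\le Mr^{-d}\|f\|_{L^1}\|f'\|_{L^1}
\end{equation}
whenever the supports of $f$ and $f'$ are at distance at least $r>0$.

\begin{proposition}\label{pr:form}
Each of the three forward maps can be written as
\begin{equation}\label{eq:fix}
\Gc(\chi)=y_0+V(\chi v),\qquad v=b+K(\chi v),
\end{equation}
where $b\in L^\infty(D;\Rb^{n_c})$, the map $V:L^2\to\Rb^p$ is bounded and linear, and $K$ is admissible. The constants $\kappa$ and $M$ do not depend on the electrodes, sources or measurements.
\end{proposition}

\begin{pf}
Consider one excitation. Write $u$ for the state, and $u_0$ for the state at $\chi=0$. Give $H$ the inner product $\mathfrak a_0$. Then $T:H\to L^2(\Omega)$ has norm at most one, so $\Gamma=TT^*$ satisfies $0\le\Gamma\le I$. Since $\mathfrak a_\chi(u,u')=\mathfrak a_0(u,u')+(\beta-1)\langle\chi Tu,Tu'\rangle$, we have
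\[
u=u_0-(\beta-1)T^*(\chi Tu).
\]
Put $\kappa_0=(\beta-1)/(\beta+1)$ and $v=(1+\frac{\beta-1}2\chi)Tu$ on $D$. Then $(\beta-1)\chi Tu=2\kappa_0\chi v$, and hence
\[
v=Tu+\kappa_0\chi v=Tu_0+\kappa_0(I-2\Gamma)(\chi v)\quad\text{on }D.
\]
We take $b=Tu_0|_D$ and $K=\kappa_0\one_D(I-2\Gamma)\one_D$, so that $\|K\|\le|\kappa_0|<1$. Both $u$ and $\chi Tu$ are bounded affine functions of $\chi v$. The same is therefore true of $\Gc(\chi)$.

If $u'$ solves the homogeneous background equation in a ball $B(x,r)\subset\Omega$, then
\begin{equation}\label{eq:loc}
\|Tu'\|_{L^\infty(B(x,r/2))}\le Cr^{-d/2}\|Tu'\|_{L^2(B(x,r))}.
\end{equation}
For EIT this is the mean value property of $\nabla u'$. For DOT and QPAT it is the local boundedness theorem \cite[Theorem 8.17]{GT}. Sources are understood to act on $\partial\Omega$, so \eqref{eq:loc} applies to $u_0$ and gives $b\in L^\infty$. It also applies to $u'=T^*f$ when $f$ vanishes on the ball.

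Let $f,f'$ have supports at distance at least $r$, so that $\langle f,f'\rangle=0$. After splitting them into finitely many pieces, we may assume that they are supported in the concentric half-radius balls of two disjoint balls $B,B'\subset\Omega$ of radius $cr$. For $g$ supported in $B'$, estimate \eqref{eq:loc} on $B$ gives
\[
|\langle\Gamma f,g\rangle|=|\langle f,\Gamma g\rangle|\le Cr^{-d/2}\|f\|_{L^1}\|g\|_{L^2}.
\]
Thus $\|\Gamma f\|_{L^2(B')}\le Cr^{-d/2}\|f\|_{L^1}$, and \eqref{eq:loc} on $B'$ yields \eqref{eq:K}. Several excitations are treated as separate channels. By the Cauchy--Schwarz and Minkowski inequalities, this does not increase $M$.
\end{pf}

\section{Extrapolation by Learned Operators}\label{sec:extra}

We consider two kinds of surrogate $F:X\to\Rb^p$. Both may be preceded by the following encoder.

\subsection*{Encoder}
For a small dyadic $h$, let $\Pi$ be the orthogonal projection onto functions that are constant on the dyadic pixels of side $h$ in $D$. The input $\chi$ is encoded by its pixel averages $\Pi\chi$.

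\subsection*{Analytic approximator}
We call $F$ \emph{analytic}, with constants $(r_0,M_1)$, if it extends to a holomorphic map bounded by $M_1$ on the $r_0$-neighborhood in $L^2(D;\mathbb C)$ of the set $\{f:0\le f\le1\}$.

The main example is the MCMC-Net architecture with $\tanh$ in place of ReLU. Suppose it has $L$ fully connected or convolutional layers of operator norm at most $M\ge1$, the first measured on $L^2(D)$. On the strip $|\operatorname{Im}z|\le\pi/4$, the function $\tanh$ is holomorphic and $2$-Lipschitz. A complex input perturbation of norm less than $r_0=(2M)^{-L}/2$ therefore changes each layer by at most $1/2$. So the network is analytic with $M_1=|F(0)|+M^L+1$, whatever its width.

\subsection*{Gated approximator}
We call $F$ \emph{gated}, with constants $(\kappa,M,M_1)$, if
\begin{equation}\label{eq:gated}
F(\chi)=y_0+V(\chi v_L),\qquad v_0=b_0,\qquad v_l=b_l+K_l(\chi v_{l-1})\quad(1\le l\le L),
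\end{equation}
where the $K_l$ are admissible and $|y_0|,\|V\|,\|b_l\|_{L^\infty}\le M_1$. The depth and the number of channels are arbitrary. We also allow the fixed-point form \eqref{eq:fix}, so the three forward maps are themselves gated.

In either form, $F(\chi)-y_0$ is a sum of terms
\begin{equation}\label{eq:term}
V\,\chi K'_m\chi\cdots K'_1\chi f,\qquad\|f\|_{L^\infty}\le M_1,
\end{equation}
with admissible $K_i'$ and at most one term for each $m\ge0$. The sum converges uniformly on $X$. Multiplication by $\chi$ is strongly continuous in $\chi\in X$, so gated maps are bounded and continuous.

\begin{theorem}\label{th:main}
Let $F=F_1-F_2$, where each of $F_1,F_2$ is analytic or gated. Then
\begin{equation}\label{eq:main}
\sup_{A\in\Sc}|F(\one_A)|\le C\big(\Eb|F(\chi_w)|\big)^\alpha .
\end{equation}
The exponent $\alpha>0$ depends only on $D,\mu_0,c_0,a,M_0$ and on $r_0,\kappa,M$. The constant $C$ depends also on $M_1$. In particular, \eqref{eq:main} holds for $F=\Gc-\Gc_\theta$ in EIT, DOT and QPAT, for every analytic or gated surrogate $\Gc_\theta$.
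\end{theorem}

The proof rests on two lemmas, for which we need some notation. An \emph{index} is a pair $\lambda=(j,k)\in\mathbb N_0\times\mathbb Z^d$. It has level $|\lambda|=j$ and position $x_\lambda=2^{-j}k$. For a finite set $I$ of indices, a function $g$ on $\{0,1\}^I$ and $t\in\mathbb C$, put
\[
\Eb_tg=\sum_{\omega\in\{0,1\}^I}g(\omega)\prod_{\lambda\in I}t^{\omega_\lambda}(1-t)^{1-\omega_\lambda}.
\]
This is a polynomial in $t$. For $t\in[0,1]$, it is the expectation over independent Bernoulli switches $\omega_\lambda$. Let
\[
\Ec_\eta=\{t\in\mathbb C:|t|+|1-t|\le\cosh\eta\}
\]
be the filled ellipse with foci $0$ and $1$. If $g$ depends on only $n$ switches, then
\begin{equation}\label{eq:tv}
\|\Eb_tg\|\le e^{\eta n}\max\|g\|\qquad(t\in\Ec_\eta).
\end{equation}

\subsection{A random path from the prior to a given shape}

\begin{lemma}\label{le:path}
There are $R_1\ge1$ and $\tau,q\in(0,1)$, depending only on $D,\mu_0,c_0$, with the following property. For every $A\in\Sc$ and $J\in\mathbb N$, there are a finite set $I$ of indices and fields $w_\omega$, $\omega\in\{0,1\}^I$, that depend measurably on $w$ and satisfy the statements below. We write $\chi_\omega=\chi_{w_\omega}$.
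\begin{itemize}
\item[(i)] Almost surely the family $(\chi_\omega)$ is \emph{local}. This means that, for $x\in D$, the value $\chi_\omega(x)$ depends only on the switches $\omega_\lambda$ with
\begin{equation}\label{eq:local}
|x-x_\lambda|+\delta(x)\le R_12^{-|\lambda|}.
\end{equation}
\item[(ii)] Almost surely, for $\omega\equiv1$ we have $\chi_\omega=\one_A$ on $\{x\in D:\delta(x)>R_12^{-J}\}$.
\item[(iii)] For $0\le t\le\tau$ and every Borel set $E\subset C(\Rb^d)$, we have $\Eb_t\Pb(w_\omega\in E)\le2\mu_0(E)^q$.
\end{itemize}
\end{lemma}

\begin{pf}
\emph{Step 1: an expansion of $w$ with integer coefficients.}
Fix an integer $s_1>s$. Let $\varphi\in C^{s_1}$ be a tensor-product Daubechies scaling function. Its integer translates are orthonormal and sum to one, and it satisfies a finite refinement equation. Let $\psi\in C_c^\infty$ be nonnegative and equal to one on $[-1,1]^d$. Choose $R\ge1$ so that both functions are supported in $B(0,R)$. For $\lambda=(j,k)$, put
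\[
\varphi_\lambda=2^{-j\nu}\varphi(2^j\cdot-k),\qquad\psi_\lambda=2^{-j\nu}\psi(2^j\cdot-k),\qquad B_\lambda=B(x_\lambda,R2^{-j}).
\]
For finitely supported coefficients,
\begin{equation}\label{eq:syn}
\Big\|\sum_\lambda(z_\lambda\varphi_\lambda+z'_\lambda\psi_\lambda)\Big\|_{H^s}^2\le C\sum_\lambda(z_\lambda^2+z_\lambda'^2).
\end{equation}
To see this, let $f_j$ be the part of the sum at level $j$, and let $d_j$ be the $\ell^2$ norm of its coefficients. Bounded overlap gives $\|f_j\|_{H^{s'}}\le C2^{j(s'-s)}d_j$ for $s'=0$ and $s'=s_1$, and interpolation gives it in between. For $i\le j$ and a small $c>0$,
\[
|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{s+c}}\|f_j\|_{H^{s-c}}\le C2^{-c(j-i)}d_id_j .
\]
Summation over $i$ and $j$ proves \eqref{eq:syn}.

Let $P_j$ be the projection onto level $j$ of the multiresolution analysis, with $P_{-1}=0$. It extends to continuous functions $f$, and $P_jf\to f$ locally uniformly. Define continuous linear functionals $\zeta_\lambda$ by
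\[
(P_j-P_{j-1})f=\sum_{|\lambda|=j}\zeta_\lambda(f)\varphi_\lambda.
\]
The multiresolution characterization of $H^s$ \cite[Chapter 2]{Meyer} gives
\begin{equation}\label{eq:ana}
\sum_\lambda\zeta_\lambda(f)^2=\sum_j2^{2js}\|(P_j-P_{j-1})f\|_{L^2}^2\le C\|f\|_{H^s}^2.
\end{equation}

We now round the coefficients and carry each remainder to the next level. Start with the constant function $g_{-1}=-c_0$. Given $g_{j-1}$, write
\[
(P_j-P_{j-1})w+g_{j-1}=\sum_{|\lambda|=j}\tilde\zeta_\lambda\varphi_\lambda,\qquad n_\lambda=\lfloor\tilde\zeta_\lambda\rfloor,\qquad g_j=\sum_{|\lambda|=j}(\tilde\zeta_\lambda-n_\lambda)\varphi_\lambda.
\]
By the refinement equation, the coefficients of $g_{j-1}$ at level $j$ are bounded independently of $j$. Moreover $P_jw-c_0-\sum_{|\lambda|\le j}n_\lambda\varphi_\lambda=g_j=O(2^{-j\nu})$. Summing level by level, we obtain
\begin{equation}\label{eq:int}
w-c_0=\sum_\lambda n_\lambda\varphi_\lambda,\qquad n_\lambda\in\mathbb Z,\qquad|n_\lambda-\zeta_\lambda(w)|\le C.
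\end{equation}

\emph{Step 2: the size of the coefficients.}
Define the seminorms
\[
Z_\lambda=\sum_{i\ge0}2^{-i\nu}\max\{|\zeta_{\lambda'}|:|\lambda'|=|\lambda|+i,\ B_{\lambda'}\cap B_\lambda\ne\emptyset\}.
\]
By \eqref{eq:int}, there is $C_0$ such that
\begin{equation}\label{eq:tail}
\sum_{|\lambda'|\ge|\lambda|}|n_{\lambda'}\varphi_{\lambda'}(x)|\le C_0(1+Z_\lambda(w))2^{-|\lambda|\nu}\qquad(x\in B_\lambda).
\end{equation}
The variables $\zeta_{\lambda'}(w)$ have bounded variance, by (G1) and \eqref{eq:ana}. The $i$th maximum involves at most $C2^{id}$ of them, so its root mean square is at most $C\sqrt{1+i}$. Hence $\Eb Z_\lambda(w)^2\le C$.

For a finite nonempty set $\Tc$ of indices, put $Z=(\sum_{\lambda\in\Tc}Z_\lambda^2)^{1/2}$. Each $B_{\lambda'}$ meets at most $C$ balls at any given level not exceeding $|\lambda'|$. Minkowski's inequality and \eqref{eq:ana} therefore give $Z(f)\le C\|f\|_{H^s}$, uniformly in $\Tc$. Since $\Eb Z(w)\le C|\Tc|^{1/2}$, fact (G3) yields
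\begin{equation}\label{eq:expm}
\Eb\exp\Big(c\sum_{\lambda\in\Tc}Z_\lambda(w)^2\Big)\le C^{|\Tc|}.
\end{equation}

\emph{Step 3: the construction.}
Let
\[
\Lambda=\{\lambda:B_\lambda\cap D\ne\emptyset,\ \delta(x_\lambda)\le8R2^{-|\lambda|}\},\qquad I=\{\lambda\in\Lambda:|\lambda|\le J\}.
\]
For $\lambda\in\Lambda$ of level $j\ge1$, choose as its parent an index $\lambda'$ of level $j-1$ whose ball meets $B_\lambda\cap D$. Then $|x_\lambda-x_{\lambda'}|\le3R2^{-j}$, so $\delta(x_{\lambda'})\le11R2^{-j}$ and $\lambda'\in\Lambda$. This makes $I$ a forest with at most $C$ roots, in which each vertex has at most $C$ children.

Let $\Tc(\omega)$ be the set of $\lambda\in I$ for which the switches at $\lambda$ and at all its ancestors equal one. Define integers
\[
n'_\lambda=\pm\big(\lfloor C_0(1+Z_\lambda(w))\rfloor+1\big),
\]
with the plus sign if $B_\lambda\subset A$ and the minus sign if $B_\lambda\cap A=\emptyset$. In all other cases put $n'_\lambda=0$. Finally, set
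\[
w^\Tc=w+\sum_{\lambda\in\Tc}(n'_\lambda\psi_\lambda-n_\lambda\varphi_\lambda),\qquad w_\omega=w^{\Tc(\omega)}.
\]

\emph{Step 4: proof of (i) and (ii).}
Only indices $\lambda\in I$ with $x\in B_\lambda$ affect $w_\omega(x)$, and these satisfy $\delta(x)\le9R2^{-|\lambda|}$. If $\lambda'$ is such a $\lambda$ or one of its ancestors, then $|x-x_{\lambda'}|\le4R2^{-|\lambda'|}$. This proves (i) with $R_1=13R$.

Let $x\in D$ satisfy $\delta(x)>R_12^{-J}$. Then every $\lambda\in\Lambda$ with $x\in B_\lambda$ lies in $I$, so
\begin{equation}\label{eq:end}
w^I(x)-c_0=\sum_{\lambda\in I}n'_\lambda\psi_\lambda(x)+\sum_{\lambda\notin\Lambda}n_\lambda\varphi_\lambda(x).
\end{equation}
All terms of the first sum are nonnegative if $x\in A$, and nonpositive otherwise. Choose $j\ge0$ with $2R2^{-j}<\delta(x)\le4R2^{-j}$, and an index $\lambda_0$ of level $j$ with $\psi_{\lambda_0}(x)=2^{-j\nu}$. Then $\lambda_0\in I$, and $B_{\lambda_0}$ does not meet $\partial A$. The first sum therefore exceeds $C_0(1+Z_{\lambda_0}(w))2^{-j\nu}$ in modulus.

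A nonzero term of the second sum has $\delta(x)>7R2^{-|\lambda|}$, and hence $|\lambda|>j$. By \eqref{eq:tail}, the first sum determines the sign of \eqref{eq:end}. This proves (ii).

\emph{Step 5: proof of (iii).}
Fix $\Tc\subset I$, and let $\mathbf n=(n_\lambda,n'_\lambda)_{\lambda\in\Tc}$. By \eqref{eq:int} and \eqref{eq:expm},
\[
\Pb(\mathbf n=z)\le C^{|\Tc|}e^{-c|z|^2}\qquad(z\in\mathbb Z^{2|\Tc|}).
\]
On the event $\{\mathbf n=z\}$, the field $w^\Tc$ is a deterministic translate of $w$. By \eqref{eq:syn}, the translation has $H^s$ norm at most $C|z|$. Thus (G2) gives
\[
\Pb(w^\Tc\in E)\le\sum_z\min\big\{\mu_0(E)^{1/2}e^{C|z|^2},\ C^{|\Tc|}e^{-c|z|^2}\big\}.
\]
Bound the minimum by the geometric mean with weights $2q$ and $1-2q$. For a sufficiently small fixed $q$, the result has Gaussian decay in $z$, and we get
\[
\Pb(w^\Tc\in E)\le C^{|\Tc|}\mu_0(E)^q.
\]
The set $\Tc(\omega)$ is closed under taking parents. In a forest of bounded degree with boundedly many roots, there are at most $C^k$ such sets of size $k$. Each occurs with probability at most $t^k$. Hence $\Eb_t\Pb(w_\omega\in E)\le\mu_0(E)^q\sum_{k\ge0}(Ct)^k$, and (iii) follows with $\tau=1/(2C)$.
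\end{pf}

\subsection{Analyticity along the path}

\begin{lemma}\label{le:hol}
Let $F$ be analytic or gated. There are $\eta>0$ and $M_2$ such that
\[
|\Eb_tF(\chi_\omega)|\le M_2\qquad(t\in\Ec_\eta)
\]
for every $A\in\Sc$, every finite $I$ and every local family $(\chi_\omega)$ in $X$. Here $\eta$ depends only on $D,R_1,a,M_0,r_0,\kappa,M$, and $M_2$ depends also on $M_1$.
\end{lemma}

\begin{pf}[Proof for analytic maps]
Extend $\omega\mapsto\chi_\omega$ to a map $z\mapsto\chi_z$ on $\mathbb C^I$ that is affine in each variable. By \eqref{eq:local}, the value $\chi_z(x)$ depends on $n(x)\le C\log(e/\delta(x))$ variables.

Suppose that $|z_\lambda-z'_\lambda|\le\epsilon$ for all $\lambda$, where $z'\in[0,1]^I$. Then $0\le\chi_{z'}\le1$. Expanding the product of the weights gives, for small $\epsilon$,
\[
|\chi_z(x)-\chi_{z'}(x)|\le(1+2\epsilon)^{n(x)}-1\le2\epsilon n(x)e^{2\epsilon n(x)}\le C\epsilon\,\delta(x)^{-a/4}.
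\]
By \eqref{eq:aik}, $\|\chi_z-\chi_{z'}\|_{L^2}\le C\epsilon$. So there is $\eta_0>0$, independent of $I$, such that $z\mapsto F(\chi_z)$ is holomorphic near $\Ec_{\eta_0}^I$ and bounded there by $M_1$.

We claim that, for some $\eta>0$ and every $t\in\Ec_\eta$, there is a probability measure $m_t$ on $\partial\Ec_{\eta_0}$ with
\begin{equation}\label{eq:rep}
(1-t)g(0)+tg(1)=\int g\,dm_t
\end{equation}
for all $g$ holomorphic near $\Ec_{\eta_0}$. Map the ellipse conformally onto the unit disc, and let $z_0,z_1$ be the images of $0,1$. On the unit circle, put $k_z(\xi)=\sum_{n\ge1}(z\bar\xi)^n$. For $g$ in the disc algebra, the mean of $gk_z$ is $g(z)-g(0)$, and the mean of $g\overline{k_z}$ is zero. The real density
\[
1+2\operatorname{Re}\big[(1-t)k_{z_0}+tk_{z_1}\big]
\]
therefore represents $(1-t)g(z_0)+tg(z_1)$. For $t\in[0,1]$ it is a convex combination of two Poisson kernels, so it is strictly positive. It remains positive for $t\in\Ec_\eta$ when $\eta$ is small. This proves the claim.

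Applying \eqref{eq:rep} in each variable shows that $\Eb_tF(\chi_\omega)=\int F(\chi_z)\,dm_t^{\otimes I}(z)$. The modulus of this integral is at most $M_1$.
\end{pf}

\begin{pf}[Proof for gated maps]
By \eqref{eq:term}, it suffices to bound
\[
H_m(t)=\Eb_t[\chi_\omega K_m\chi_\omega\cdots K_1\chi_\omega f],\qquad\|f\|_{L^\infty}\le1,
\]
in $L^2$ by a summable sequence, for admissible $K_i$. On $[0,1]$ we have $\|H_m(t)\|\le\kappa^m$. We first prove a bound $C^{m+1}$ on a fixed ellipse, and then interpolate.

\emph{Step 1: Whitney cubes.}
Decompose the open set $D\setminus\partial A$ into Whitney cubes $Q$, whose diameters $\ell_Q$ satisfy $\ell_Q\le\delta\le5\ell_Q$ on $Q$. Put $r(Q,Q')=\ell_Q+\ell_{Q'}+\dist(Q,Q')$. Every admissible $K$ satisfies
\begin{equation}\label{eq:block}
\|\one_QK\one_{Q'}\|\le C(\ell_Q\ell_{Q'})^{d/2}r(Q,Q')^{-d}.
\end{equation}
If $\dist(Q,Q')\ge\frac12\max(\ell_Q,\ell_{Q'})$, this follows from the second condition in \eqref{eq:K}. Otherwise the two diameters are within a factor $10$ of each other, because $\delta$ is $1$-Lipschitz. In that case \eqref{eq:block} follows from $\|K\|\le1$.

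\emph{Step 2: counting switches along a chain.}
Let $Q_0,\dots,Q_m$ have centers $x_i$ and diameters $\ell_i$. Put $d_0=1$, and $d_i=r(Q_i,Q_{i-1})$ for $i\ge1$. We claim that the restriction of $\chi_\omega$ to $\bigcup_iQ_i$ depends on at most
\begin{equation}\label{eq:count}
C\sum_{i=0}^m\log(ed_i/\ell_i)
\end{equation}
switches.

Fix a level $j$, and call $i$ visible if $\ell_i\le R_12^{-j}$. By \eqref{eq:local}, each relevant index of level $j$ lies within $2R_12^{-j}$ of a visible center. Whenever $2^jd_i<1$, both $i-1$ and $i$ are visible, and we join $x_{i-1}$ to $x_i$ by a segment of length at most $d_i$. The visible centers then form polygonal paths, each starting at a visible $i$ with $2^jd_i\ge1$.

At most $C(1+2^j\ell)$ indices of level $j$ lie within $2R_12^{-j}$ of a path of length $\ell$. So level $j$ contributes at most
\[
C\sum_{i\text{ visible}}\min(1,2^jd_i)
\]
switches. For each $i$, we sum over the levels with $2^j\le R_1/\ell_i$ and obtain \eqref{eq:count}.

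\emph{Step 3: a Schur test.}
Put $a_1=a/4$, and choose $\eta_0$ so that $\eta_0$ times the constant in \eqref{eq:count} is at most $a_1$. Insert $\sum_Q\one_Q$ next to each factor $\chi_\omega$ in $H_m$. By \eqref{eq:tv} and \eqref{eq:count}, for $t\in\Ec_{\eta_0}$ the chain $Q_0,\dots,Q_m$ contributes a function supported in $Q_m$, of norm at most
\[
|Q_0|^{1/2}\prod_{i=0}^m(ed_i/\ell_i)^{a_1}\prod_{i=1}^m\|\one_{Q_i}K_i\one_{Q_{i-1}}\|.
\]
Using \eqref{eq:block} and $d_i\ge\ell_{i-1}$, we get $\|\one_QH_m(t)\|\le C^{m+1}(W^mg)_Q$, where
\[
g_Q=\ell_Q^{d/2-a_1},\qquad W_{QQ'}=(\ell_Q\ell_{Q'})^{d/2-a_1}\,r(Q,Q')^{2a_1-d}.
\]
By \eqref{eq:aik}, $\|g\|_{\ell^2}^2\le C\int_D\delta^{-2a_1}\le C$. The cubes $Q'$ with $r(Q,Q')\le r$ lie in one ball of radius $r$, so \eqref{eq:aik} also gives
\[
\sum_{Q':\,r(Q,Q')\le r}\ell_{Q'}^{d-3a_1}\le Cr^{d-3a_1}.
\]
Summing over the shells $2^n\ell_Q\le r(Q,Q')<2^{n+1}\ell_Q$, we find
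\[
\sum_{Q'}W_{QQ'}\,\ell_{Q'}^{d/2-2a_1}\le C\ell_Q^{d/2-a_1}\sum_{n\ge0}(2^n\ell_Q)^{-a_1}\le C\ell_Q^{d/2-2a_1}.
\]
The matrix $W$ is symmetric, so it is bounded on $\ell^2$ by Schur's test. Hence $\|H_m(t)\|\le C_1^{m+1}$ on $\Ec_{\eta_0}$, for some $C_1\ge1$.

\emph{Step 4: interpolation.}
The function $\log\|H_m(t)\|$ is subharmonic. The function $\operatorname{arcosh}(|t|+|1-t|)$ is harmonic off $[0,1]$ and vanishes on $[0,1]$. The maximum principle on $\Ec_{\eta_0}\setminus[0,1]$ gives
\[
\|H_m(t)\|\le C_1\kappa^m(C_1/\kappa)^{m\eta/\eta_0}\qquad(t\in\Ec_\eta,\ \eta\le\eta_0).
\]
For small $\eta$ the right side is at most $C_1\kappa^{m/2}$, which is summable.
\end{pf}

\subsection{Proof of the extrapolation theorem}

\begin{pf}[Proof of Theorem \ref{th:main}]
Put $\varepsilon=\Eb|F(\chi_w)|$. Fix $A\in\Sc$ and $J$, take the family from Lemma \ref{le:path}, and consider the polynomial
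\[
f_J(t)=\Eb\,\Eb_tF(\chi_\omega).
\]
Apply Lemma \ref{le:hol} to $F_1$ and $F_2$, for each fixed $w$. It gives $\eta>0$ and $M_2$ such that $|f_J|\le M_2$ on $\Ec_\eta$. Taking $I=\emptyset$ there shows that also $|F|\le M_2$ on $X$.

For $0\le t\le\tau$, Lemma \ref{le:path}(iii) and Jensen's inequality give
\[
|f_J(t)|\le2\int_0^{M_2}\Pb(|F(\chi_w)|>x)^q\,dx\le2M_2(\varepsilon/M_2)^q.
\]
Let $\alpha_0>0$ be the harmonic measure of $[0,\tau]$ in $(\operatorname{int}\Ec_\eta)\setminus[0,\tau]$, seen from the interior point $1$. The two-constants theorem \cite[Section 4.3]{Ransford}, applied to the subharmonic function $\log|f_J|$, yields
\[
|f_J(1)|\le2M_2(\varepsilon/M_2)^{q\alpha_0}.
\]
This bound does not depend on $A$ or $J$. By Lemma \ref{le:path}(ii) and the continuity of $F$, we have $f_J(1)\to F(\one_A)$ as $J\to\infty$. This proves \eqref{eq:main} with $\alpha=q\alpha_0$.
\end{pf}

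\section{Training and Convergence of the Posterior}\label{sec:train}

Let $\Gc$ be one of the three forward maps. The training inputs $\chi_1,\dots,\chi_N$ are independent draws from the level-set prior. The labels $y_i$ may come from an inexact solver. Put
\[
\mathcal L(\theta)^2=\frac1N\sum_i|\Gc_\theta(\chi_i)-y_i|^2,\qquad\varepsilon_{\rm FEM}^2=\frac1N\sum_i|\Gc(\chi_i)-y_i|^2,
\]
and let $\varepsilon(\theta)=\Eb|\Gc(\chi_w)-\Gc_\theta(\chi_w)|$.

Let $\mathcal N_h$ be the class of gated networks \eqref{eq:gated} of depth $L=\lceil\log(1/h)\rceil$ with
\[
b_l=\Pi b_l,\qquad K_l=\Pi K_l\Pi,\qquad V=V\Pi.
\]
We take $n_c$ and $\kappa$ as in Proposition \ref{pr:form}, and fix $M$ and $M_1$ large enough for Step 1 below. Such a network reads only $\Pi\chi$. It has $O(h^{-2d}\log(1/h))$ weights, which range over a compact convex set.

\begin{theorem}\label{th:train}
There is $\alpha'>0$ with the following property. Let $N$ be large, and let $h$ be dyadic and within a factor two of $N^{-1/(4d)}$. With probability at least $1-e^{-\sqrt N}$,
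\begin{gather}
\varepsilon(\theta)\le\mathcal L(\theta)+\varepsilon_{\rm FEM}+CN^{-1/5}\quad\text{for all }\Gc_\theta\in\mathcal N_h,\label{eq:gen}\\
\min_{\mathcal N_h}\mathcal L\le\varepsilon_{\rm FEM}+CN^{-\alpha'}.\label{eq:fit}
\end{gather}
On this event, every minimizer of $\mathcal L$ satisfies
\[
\sup_{A\in\Sc}|\Gc(\one_A)-\Gc_\theta(\one_A)|\le C(\varepsilon_{\rm FEM}+N^{-\alpha'})^\alpha.
\]
The exponents $\alpha$ and $\alpha'$ do not depend on the electrodes, sources or measurements.
\end{theorem}

\begin{pf}
\emph{Step 1: a comparison network.}
Take $y_0,V,b,K$ from \eqref{eq:fix}. Let $\theta_*$ have the weights $y_0$, $V\Pi$, $b_l=\Pi b$ and $K_l=\Pi K\Pi$.

We check that $\Pi K\Pi$ is admissible after enlarging $M$. The projection $\Pi$ contracts $L^1$ norms and enlarges supports by at most $\sqrt d\,h$, which settles the case $r\ge4\sqrt d\,h$. For smaller $r$, use $\|\Pi f\|_{L^2}\le h^{-d/2}\|f\|_{L^1}$.

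Subtracting the two recursions gives
\[
v_l-v=\Pi K\Pi\big(\chi(v_{l-1}-v)\big)-\Pi K(I-\Pi)(\chi v)-(I-\Pi)v.
\]
Both $v$ and $\chi v$ are linear combinations of $g=Tu$ and $\chi g$. Therefore
\begin{equation}\label{eq:cmp}
|\Gc(\chi)-\Gc_{\theta_*}(\chi)|\le C\big(\kappa^L+\|(I-\Pi)g\|_{L^2(D)}+\|(I-\Pi)(\chi g)\|_{L^2(D)}\big).
\end{equation}

\emph{Step 2: the encoding error.}
Let $\chi=\chi_w$, define $\delta$ from $A=\{w>c_0\}\cap D$, and put $r=\sqrt h$. Call a pixel good if it contains a point with $\delta\ge2r$. For small $h$, the function $\chi$ is constant on $B(x,r)$ for every $x$ in a good pixel.

In EIT, $g$ is harmonic on these balls, so $|\nabla g(x)|^2\le Cr^{-2-d}\int_{B(x,r)}|g|^2$. The $L^2$ norm of $\nabla g$ over the good pixels is then at most $C/r$. In DOT and QPAT, the energy estimate gives the same bound. By the Poincar\'e inequality, the good pixels contribute at most $Ch/r=C\sqrt h$ to \eqref{eq:cmp}.

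There is $p_*>2$ such that $\|g\|_{L^{p_*}(D)}\le C$ for all $\chi\in X$. For EIT this is Meyers' interior gradient estimate \cite{Meyers}, in which $p_*$ depends only on $d$ and $\beta$. For DOT and QPAT it is the Sobolev inequality. The remaining pixels thus contribute at most $C|D\cap\{\delta<2r\}|^{1/2-1/p_*}$.

A point $x$ of this set either lies within $2r$ of $\partial D$ or satisfies $|w(x)-c_0|\le[w](2r)^\vartheta$. Since $w(x)$ has a bounded density,
\[
\Eb|D\cap\{\delta<2r\}|\le Cr+\Pb([w]>r^{-\vartheta/2})+Cr^{\vartheta/2}\le Cr^{\vartheta/2}.
\]
Jensen's inequality now gives $\varepsilon(\theta_*)\le Ch^{c_1}$, where $c_1>0$ depends only on $\kappa$, $p_*$ and $\nu$.

\emph{Step 3: the sampling error.}
Give the weights the norm $\max(|y_0|,\|V\|,\|b_l\|_{L^\infty},\|K_l\|)$. Since $\|K_l\|\le\kappa$, the map $\theta\mapsto\Gc_\theta(\chi)$ is bounded and Lipschitz, uniformly in $\chi$, $h$ and $L$. The weight space has dimension at most $C\sqrt N\log N$. The weights of $\mathcal N_h$ therefore have a $1/N$-net with at most $\exp(C\sqrt N\log^2N)$ elements.

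By Hoeffding's inequality and a union bound, with probability at least $1-e^{-\sqrt N}$,
\[
\sup_{\mathcal N_h}\Big|\varepsilon(\theta)-\frac1N\sum_i|\Gc(\chi_i)-\Gc_\theta(\chi_i)|\Big|\le CN^{-1/5}.
\]
This implies \eqref{eq:gen}. Because the maps are bounded, it also gives
\[
\mathcal L(\theta_*)\le\varepsilon_{\rm FEM}+C(h^{c_1}+N^{-1/5})^{1/2},
\]
which is \eqref{eq:fit} with $\alpha'=\min(c_1/(8d),1/10)$. The bound for minimizers now follows from Theorem \ref{th:main}.
\end{pf}

\begin{theorem}\label{th:post}
Let $\Gc_\theta$ be analytic or gated. For every prior $\pi$ concentrated on $\Sc$, every $y\in\Rb^p$ and every $\varsigma>0$,
\begin{equation}\label{eq:hell}
|\pi^y-\pi^y_\theta|_{\rm Hell}\le C\,\frac{1+|y|}{\varsigma^2}\,\varepsilon(\theta)^\alpha,
\end{equation}
where $C$ does not depend on $\pi$, $y$ or $\varsigma$. The same bound holds for every prior on $X$ if the likelihood uses $\Gc_\theta$ on a Borel subset of $\Sc$ and $\Gc$ elsewhere.

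In particular, for the minimizers in Theorem \ref{th:train} with exact labels, the Hellinger distance is at most $\epsilon\in(0,1)$ whenever
\[
N\ge C\Big(\frac{1+|y|}{\epsilon\,\varsigma^2}\Big)^{1/(\alpha\alpha')}.
\]
This holds for all such $\pi,y,\varsigma,\epsilon$ on one event of probability at least $1-e^{-\sqrt N}$.
\end{theorem}

\begin{pf}
In both cases, Theorem \ref{th:main} shows that the two forward maps differ by at most $C\varepsilon(\theta)^\alpha$, $\pi$-almost everywhere. Both maps are bounded, so
\[
|\Phi-\Phi_\theta|\le x:=C(1+|y|)\varsigma^{-2}\varepsilon(\theta)^\alpha.
\]
Hence $e^{-2x}\le d\pi^y_\theta/d\pi^y\le e^{2x}$. The Hellinger distance is then at most $\min(1,e^x-1)\le2x$. The last claim follows from \eqref{eq:gen} and \eqref{eq:fit}.
\end{pf}

The evidence does not appear in \eqref{eq:hell}, and $\pi$ may be singular with respect to the training distribution. One trained network can thus be reused with priors on discs, on polygons, or on star-shaped inclusions with uniformly Lipschitz boundaries.

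One can also take the level-set prior conditioned on $\Sc(1,M_0)$. For $\nu>2$, which includes the value $\nu=3$ used in \cite{MCMCNet}, the threshold $c_0$ is almost surely a regular value of $w$ \cite[Chapter 6]{AW}. The prior mass removed by this conditioning then tends to zero as $M_0\to\infty$. For the unconditioned prior, the second statement of the theorem applies, and the solver is called only at proposals outside $\Sc$.

\section{Conclusion}\label{sec:concl}

For analytic and gated surrogates in EIT, DOT and QPAT, the mean error under a Mat\'ern level-set prior controls the error on every test shape, with a H\"older loss. Training on prior samples alone therefore gives posterior guarantees for all data, with a sample size polynomial in the inverse noise level.

The results have several limitations. The exponents produced by the proof are small, and we have not tried to optimize them. We treat two phases, a constant background and inclusions away from $\partial\Omega$. The training rate is proved for gated networks only. We do not show that gradient descent finds a minimizer, although \eqref{eq:gen} applies to whichever network in the class it returns. Finally, the networks in \cite{MCMCNet} use ReLU. The appendix shows that, for this activation, small training error and bounded weights cannot by themselves give a polynomial guarantee.

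\appendix
\section{The role of the hypotheses}\label{app}

Let $A$ be a ball with $\overline A\subset D$, and let $\Delta>0$. For $\chi\in X$, put
\[
F_\Delta(\chi)=\max\big(0,\Delta-\|\chi-\one_A\|_{L^1}\big)=\operatorname{ReLU}\big(\Delta-|A|+\langle2\cdot\one_A-1,\chi\rangle\big).
\]
This is a single neuron whose weight has $L^2(D)$ norm at most one.

\begin{proposition}\label{pr:relu}
We have $F_\Delta(\one_A)=\Delta$, while $\Pb(F_\Delta(\chi_w)\ne0)\le C\exp(-\Delta^{-c})$ for small $\Delta$.
\end{proposition}

\begin{pf}
Choose points $x_1,\dots,x_m\in\partial A$ at mutual distance at least $c/m$. If $\|\chi_w-\one_A\|_{L^1}<\Delta$, then $\chi_w$ takes both values in each ball $B(x_i,C\Delta^{1/d})$. So $w=c_0$ somewhere in each of these balls, and
\[
|w(x_i)-c_0|\le C[w]\Delta^{\vartheta/d}\qquad(1\le i\le m).
\]
For $z\in\Rb^m$, let $f=m^{-\nu}\sum_iz_i\psi(Cm(\cdot-x_i))$, with $C$ so large that the supports are disjoint. As in \eqref{eq:syn}, $\|f\|_{H^s}\le C|z|$. By (G1), the variance of $\sum_iz_iw(x_i)$ is at least $cm^{-2\nu}|z|^2$. The density of the vector $(w(x_i))_i$ is therefore at most $(Cm^\nu)^m$, and
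\[
\Pb(F_\Delta(\chi_w)\ne0)\le\Pb([w]>m)+(Cm^{\nu+1}\Delta^{\vartheta/d})^m.
\]
For $m=\lceil\Delta^{-\vartheta/(2d(\nu+1))}\rceil$, both terms are at most $Ce^{-m}$.
\end{pf}

Thus \eqref{eq:main} fails for ReLU networks with bounded weights, for every $\alpha>0$. Adding $\pm F_\Delta$ to one output of any surrogate leaves its training loss unchanged with probability at least $1-CN\exp(-\Delta^{-c})$. Yet one of the two signs gives an error of at least $\Delta$ at the ball $A$.

Bounded holomorphy on balls of $L^\infty$ is also insufficient. Let $F(\chi)$ be the difference of the averages of $\chi$ over two small balls that touch a fixed point $x\in\partial A$ from inside and from outside. This functional has norm $2$ on $L^\infty$, and $F(\one_A)=1$. Since $w(x)\ne c_0$ almost surely, $\Eb|F(\chi_w)|\to0$ as the balls shrink.

Finally, some restriction on the shapes is needed. Let $A_h\subset D$ be the checkerboard of side $h$, and let $F(\chi)=\langle2\cdot\one_{A_h}-1,\chi\rangle$. These maps are analytic with uniform constants, and $F(\one_{A_h})=|D|/2$ for small $h$. The weights tend weakly to zero, so $\Eb|F(\chi_w)|\to0$ as $h\to0$.

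\end{document}
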